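# Incremental truncated higher-order singular value decompositions of high-dimensional random walks

Claude

*Autonomous unpublished manuscript*

**Abstract** The incremental algorithms iT-HOSVD and iST-HOSVD treat the growing mode of a tensor by a truncated SVD update of rank $R$. We determine the accuracy of this update, in exact arithmetic, when the slices start from zero and have orthonormal increments. Its squared error is at most six times the batch one, for every rank, initial batch and stream length. For fixed $R$, as the stream becomes long relative to the initial batch, the discarded fraction of the energy tends to $1/(4R+1)$. The limiting ratio to the batch squared error is below $\pi^2/8$ and tends to $\pi^2/8$ as $R\to\infty$. The limits of the computed singular values and factor matrix are described by the Hermite polynomial $H_{2R}$. The error formula extends to Gaussian random walks of diverging effective dimension, up to a term that vanishes with the fraction of slices in the initial batch. On streams with orthonormal increments, it follows that iST-HOSVD is quasi-optimal, and we obtain the limiting error of both algorithms when the other modes are compressed without loss.

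**Keywords** SVD updating · Truncated higher-order singular value decomposition · Random walk · Hermite polynomials · Continued fractions

**Mathematics Subject Classification** 15A69 · 33C45 · 65F55

## 1 Introduction

Videos, simulation output and other multiway data are often produced one slice at a time. The truncated higher-order singular value decomposition (HOSVD) compresses such data, but its two standard forms, T-HOSVD [9] and ST-HOSVD [16], need the whole tensor. Zeng, Ng and Jiang [17] gave incremental versions, iT-HOSVD and iST-HOSVD. Both treat the growing mode by SVD updating [3, 6], followed by truncation to a fixed rank $R$.

Their experiments show a regularity. On the two rapidly changing videos, of 573 and 2000 frames, the ratio of the batch error to the incremental error lies between 0.94 and 0.97 for all tested ranks [17, Table 3]. They relate the loss to the variation of the data. This suggests a question: *if the slices keep drifting, does the loss accumulate, disappear, or settle at a constant that can be computed?*

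Existing analyses do not decide this. The bounds of [17] are expressed through residuals observed during the run. The squared error of the matrix update is the sum of the discarded squared singular values [8, 14], which is also a posteriori information. Each discarded value is at most the $(R+1)$st singular value of the data [8], so after $t$ slices the squared error is within a factor $t-R$ of the optimum. On adversarial streams the method does fail. Frequent Directions [11] repairs this by shrinking the singular values, but it is a different algorithm. The statistical analysis in [10] concerns blocks of independent Gaussian samples, and loses a power of the number of blocks.

We answer the question for a basic model of drift, the high-dimensional random walk. Its batch principal components are well understood [1, 13]. To our knowledge, the incremental ones have not been determined. We first treat walks with orthonormal increments and then pass to random increments. The contributions are as follows.

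1. For orthonormal increments, the squared error in the growing mode is at most six times the optimal one, for all ranks and lengths. Hence iST-HOSVD is quasi-optimal on these streams.
2. For fixed $R$ and such a stream that is long relative to its initial batch, we find the limits of the error, the singular values and the factor matrix in this mode. The supremum over $R$ of the limiting squared error ratio is $\pi^2/8$.
3. When the initial batch is a fixed fraction of the stream, Gaussian walks of diverging effective dimension have the same error to leading order as walks with orthonormal increments.

Section 2 recalls the algorithms. Section 3 reduces them to a recurrence for $2R+1$ scalars. The main results are stated and proved in Sect. 4. Section 5 lists values of the limiting ratio, and Sect. 6 concludes.

## 2 Preliminaries

### 2.1 Notation and definitions

Vectors, matrices and tensors are written $\mathbf a$, $\mathbf A$ and $\mathcal A$. The Frobenius and spectral norms are $\|\cdot\|$ and $\|\cdot\|_2$. The mode-$n$ unfolding is $\mathbf A_{(n)}$, and the mode-$n$ product is $\mathbf M\cdot_n\mathcal A$. For a positive semidefinite matrix $\mathbf Y$, we obtain $[\mathbf Y]_r$ by setting all but the $r$ largest eigenvalues to zero. Arithmetic is exact.

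The tensor $\mathcal A^t\in\mathbb R^{I_1\times\cdots\times I_{N-1}\times t}$ consists of the first $t$ slices. Their vectorizations are $\mathbf b_1,\dots,\mathbf b_t\in\mathbb R^J$, where $J=I_1\cdots I_{N-1}$. These are the rows of $\mathbf A_t:=\mathbf A^t_{(N)}$. The truncation rank is $(R_1,\dots,R_N)$, with $R:=R_N\ge1$. We put
$$\tau_n(\mathcal A)=\sum_{i>R_n}\sigma_i(\mathbf A_{(n)})^2,\qquad E_t^*=\tau_N(\mathcal A^t).$$
Unless stated otherwise, the constants in $O(\cdot)$ and $\asymp$ depend only on $R$.

### 2.2 Incremental SVD

The computation starts from the rank-$R$ truncated SVD $\mathbf U_{t_0}\boldsymbol\Sigma_{t_0}\mathbf V_{t_0}^\top$ of an initial batch $\mathbf A_{t_0}$, where $t_0\ge R$. For $t>t_0$, the matrix $\mathbf U_t\boldsymbol\Sigma_t\mathbf V_t^\top$ is the rank-$R$ truncated SVD of
$$\begin{bmatrix}\mathbf U_{t-1}\boldsymbol\Sigma_{t-1}\mathbf V_{t-1}^\top\\ \mathbf b_t^\top\end{bmatrix}.\tag{1}$$
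In terms of $\mathbf G_t=\mathbf V_t\boldsymbol\Sigma_t^2\mathbf V_t^\top$, this reads
$$\mathbf G_{t_0}=[\mathbf A_{t_0}^\top\mathbf A_{t_0}]_R,\qquad \mathbf G_t=[\mathbf G_{t-1}+\mathbf b_t\mathbf b_t^\top]_R .$$
Let $\mu_t$ be the eigenvalue discarded at step $t$.

We have $\mathbf U_t^\top\mathbf A_t=\boldsymbol\Sigma_t\mathbf V_t^\top$. Indeed, by induction (1) is the projection of $\mathbf A_t$ onto the range of $\operatorname{diag}(\mathbf U_{t-1},1)$, and this range contains that of $\mathbf U_t$. This gives the known identity
$$E_t:=\|\mathbf A_t-\mathbf U_t\boldsymbol\Sigma_t\mathbf V_t^\top\|^2=\|\mathbf A_t\|^2-\operatorname{tr}\mathbf G_t=E_{t_0}^*+\sum_{s=t_0+1}^t\mu_s.\tag{2}$$

### 2.3 iT-HOSVD and iST-HOSVD

Both algorithms of [17] use $\mathbf U_t$ as the last factor matrix and maintain $\mathcal T^t=\mathbf U_t^\top\cdot_N\mathcal A^t$ exactly. In iT-HOSVD the other factor matrices come from truncated SVD updates of the other unfoldings. In iST-HOSVD they come from the ST-HOSVD of $\mathcal T^t$. In both cases the output is $\bar{\mathcal A}^t=\mathbf U_t\cdot_N\bar{\mathcal T}^t$, where $\bar{\mathcal T}^t$ is the multilinear orthogonal projection of $\mathcal T^t$ onto the ranges of these factors.

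**Property 1** *For iST-HOSVD,*
$$E_t\le\|\mathcal A^t-\bar{\mathcal A}^t\|^2\le E_t+\sum_{n<N}\tau_n(\mathcal A^t).$$
*If $\operatorname{rank}\mathbf A^t_{(n)}\le R_n$ for all $n<N$, then both incremental algorithms have squared error $E_t$, while T-HOSVD and ST-HOSVD have squared error $E_t^*$.*

*Proof* By orthogonality, the squared error is $E_t+\|\mathcal T^t-\bar{\mathcal T}^t\|^2$. The squared ST-HOSVD error of any tensor $\mathcal T$ is at most $\sum_n\tau_n(\mathcal T)$ [16, Theorem 6.5]. Here $\tau_N(\mathcal T^t)=0$. For $n<N$ we have $\tau_n(\mathcal T^t)\le\tau_n(\mathcal A^t)$, because $\mathbf T^t_{(n)}$ is $\mathbf A^t_{(n)}$ times a matrix with orthonormal columns. Under the rank condition, no nonzero singular value is discarded in a mode $n<N$. □

### 2.4 Orthonormal walks

We call the stream an *orthonormal walk* if the increments $\mathbf b_s-\mathbf b_{s-1}$, with $\mathbf b_0=\mathbf 0$, are orthonormal. Equivalently,
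$$\mathbf A_t\mathbf A_t^\top=\mathbf K_t:=(\min\{i,j\})_{i,j\le t}.$$
This requires $J\ge t$. However, $E_t$, $\boldsymbol\Sigma_t$ and $\mathbf U_t$ are unchanged by a linear isometry of the slices. They therefore do not depend on $J$, and limits as $t\to\infty$ make sense.

The singular values of an orthonormal walk are classical:
$$\sigma_i(\mathbf A_t)=\frac1{2\sin\phi_i},\qquad \phi_i=\frac{(2i-1)\pi}{4t+2},\qquad 1\le i\le t.\tag{3}$$
Since $\|\mathbf A_t\|^2=t(t+1)/2$ and $\sum_{i\ge1}(i-\frac12)^{-2}=\pi^2/2$, it follows that
$$\lim_{t\to\infty}\frac{E_t^*}{t^2}=\frac1{\pi^2}\sum_{i>R}\Big(i-\frac12\Big)^{-2}.\tag{4}$$

## 3 Scalar form of the incremental algorithms

### 3.1 Coordinates

We describe the state by the coefficients of a Stieltjes continued fraction [15]. Positive numbers $c_0,c_1,\dots$ *generate* the polynomials
$$P_{-1}=0,\qquad P_0=1,\qquad P_{j+1}(z)=c_jzP_j(z)+P_{j-1}(z).$$
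The polynomial $P_j$ has degree $j$ and leading coefficient $c_0\cdots c_{j-1}$, and consecutive polynomials are coprime. Moreover, $P_{2r}(0)=1$ and $P_{2r-1}'(0)=c_0+c_2+\dots+c_{2r-2}$.

Let $\mathbf G$ be positive semidefinite of rank $r$. We say that $(\mathbf G,\mathbf b)$ has *coordinates* $(c_0,\dots,c_{2r-1};u)$, with all $c_j>0$, if
$$F_{\mathbf G,\mathbf b}(z):=z\,\mathbf b^\top(\mathbf I+z^2\mathbf G)^{-1}\mathbf b=uz+\frac{P_{2r-1}(z)}{P_{2r}(z)} .$$
Let $\lambda_i$ be the nonzero eigenvalues of $\mathbf G$, with unit eigenvectors $\mathbf v_i$ and *weights* $w_i=(\mathbf v_i^\top\mathbf b)^2$. The spectral decomposition shows that $u$ is the squared distance from $\mathbf b$ to the range of $\mathbf G$, and that
$$\frac{P_{2r-1}(z)}{P_{2r}(z)}=\sum_{i=1}^r\frac{w_iz}{1+\lambda_iz^2}.\tag{5}$$
The left side is in lowest terms. Hence the $\lambda_i$ are distinct, all $w_i$ are positive, and
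$$P_{2r}(z)=\prod_{i}(1+\lambda_iz^2),\qquad \prod_jc_j=\prod_i\lambda_i,\qquad u+\sum_{j\text{ even}}c_j=\|\mathbf b\|^2.\tag{6}$$

### 3.2 Appending and truncating

**Lemma 1** *Let $(\mathbf G,\mathbf b)$ have coordinates $(c_0,\dots,c_{2r-1};u)$. Let $\mathbf b^+=\mathbf b+\mathbf e$, where $\mathbf e$ is a unit vector orthogonal to $\mathbf b$ and to the range of $\mathbf G$. Then $(\mathbf G+\mathbf b^+\mathbf b^{+\top},\mathbf b^+)$ has coordinates $(c_0,\dots,c_{2r-1},u+1,1;0)$.*

*Proof* Put $c_{2r}=u+1$ and $c_{2r+1}=1$. Then $F_{\mathbf G,\mathbf b^+}=F_{\mathbf G,\mathbf b}+z=P_{2r+1}/P_{2r}$. The update raises the rank by one. By the Sherman–Morrison formula it adds $z$ to $1/F$, which becomes $P_{2r+2}/P_{2r+1}$. □

Truncation is described by two applications of the next lemma. It is a form of the Christoffel transformation, which also underlies the discrete Lotka–Volterra algorithm for singular values [12]. We use the convention $1/\infty=0$.

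**Lemma 2** *Let $\mu>0$, $d_{-1}=\infty$, $d_0,\dots,d_{k-1}\in(0,\infty)$ and $d_k\in(0,\infty]$. Let $P_j$ and $\tilde P_j$ be generated by $c_j=d_j+\mu/d_{j-1}$ and $\tilde c_j=d_j+\mu/d_{j+1}$, respectively. For $0\le j\le k$,*
$$\tilde P_j=P_j+(\mu/d_j)z\tilde P_{j-1},\tag{7a}$$
*and, provided that $d_j<\infty$,*
$$P_{j+1}=d_jz\tilde P_j+\tilde P_{j-1},\tag{7b}$$
$$(1+\mu z^2)\tilde P_j=P_j+(\mu/d_j)zP_{j+1}.\tag{7c}$$

*Proof* Identity (7a) is trivial for $j=0$, and so is (7c) for $j=-1$. Assume (7a) for $j$ and (7c) for $j-1$. Then
$$P_{j+1}=d_jzP_j+(1+\mu z^2)\tilde P_{j-1}=d_jz\tilde P_j+\tilde P_{j-1},$$
which is (7b). Multiplying by $\mu z/d_j$ and using (7a) gives (7c) for $j$. Comparing (7b) with the recurrence for $\tilde P_{j+1}$ gives (7a) for $j+1$. □

**Lemma 3** *Let $k=2r\ge2$. Let $(\mathbf G,\mathbf b)$ have coordinates $(c_0,\dots,c_{k+1};u)$, and let $\mu$ be the smallest nonzero eigenvalue of $\mathbf G$. Then $([\mathbf G]_r,\mathbf b)$ has coordinates $(c_0^+,\dots,c_{k-1}^+;u^+)$. There are positive numbers $d_0,\dots,d_k$ and $\tilde d_0,\dots,\tilde d_{k-1}$ such that, with $d_{-1}=\tilde d_{-1}=\tilde d_k=\infty$,*
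$$c_j=d_j+\frac\mu{d_{j-1}},\qquad d_j+\frac\mu{d_{j+1}}=\tilde d_j+\frac\mu{\tilde d_{j-1}},\qquad c_j^+=\tilde d_j+\frac\mu{\tilde d_{j+1}}\tag{8}$$
*for $0\le j<k$, and*
$$c_k=d_k+\frac{\mu}{d_{k-1}},\qquad c_{k+1}=\frac\mu{d_k},\qquad u^+=u+d_k-\frac\mu{\tilde d_{k-1}}.\tag{9}$$

*Proof* Let $\lambda_1>\dots>\lambda_r>\lambda_{r+1}=\mu$ be the nonzero eigenvalues. Let $\mathbf T(\lambda)$ be the symmetric tridiagonal matrix with diagonal $c_0,\dots,c_{k+1}$ and off-diagonal entries $\sqrt\lambda$. Its leading minors are $z^{-j}P_j(z)$ with $z^2=-1/\lambda$. Thus $\det\mathbf T(\lambda)=\prod_i(\lambda_i-\lambda)$ by (6).

Since $\mathbf T(0)$ is positive definite, continuity shows that $\mathbf T(\mu)$ is positive semidefinite and singular. Its proper leading submatrices are positive definite by strict interlacing. Its elimination pivots therefore satisfy $d_0,\dots,d_k>0$ and $d_{k+1}=0$. This gives the stated formulas for $c_0,\dots,c_{k+1}$.

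Put $\tilde c_j=d_j+\mu/d_{j+1}$ for $j<k$. By (7b) and (7c),
$$P_{k+1}=d_kz\tilde P_k+\tilde P_{k-1},\qquad P_{k+2}=(1+\mu z^2)\tilde P_k .$$
Hence $\tilde P_k=\prod_{i\le r}(1+\lambda_iz^2)$. Since $\mu<\lambda_r$, the preceding argument shows that the tridiagonal matrix built from $\tilde c_0,\dots,\tilde c_{k-1}$ is positive definite at $\lambda=\mu$. Let $\tilde d_j$ be its pivots. Define $c_j^+$ by (8), and let these numbers generate $P_j^+$.

Applying Lemma 2 to $\tilde d$, with (7a) for $j=k$ and (7c) for $j=k-1$, gives
$$P_k^+=\tilde P_k,\qquad(1+\mu z^2)P_{k-1}^+=\tilde P_{k-1}+(\mu/\tilde d_{k-1})z\tilde P_k .$$
Consequently,
$$\frac{P_{k+1}}{P_{k+2}}=\frac{P_{k-1}^+}{P_k^+}+\Big(d_k-\frac\mu{\tilde d_{k-1}}\Big)\frac z{1+\mu z^2}.$$
The last summand is the term of (5) belonging to $\mu$. Truncation replaces its denominator by $1$ and leaves the other terms unchanged. □

### 3.3 One incremental step

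Consider an orthonormal walk, and put
$$m=2R,\qquad \nu=m+\tfrac12 .$$
Applying Lemma 1 $t_0$ times shows that $(\mathbf A_{t_0}^\top\mathbf A_{t_0},\mathbf b_{t_0})$ has coordinates $(1,\dots,1;0)$. The initial truncation consists of $t_0-R$ applications of Lemma 3. Each later step applies Lemma 1 and then Lemma 3. Thus $(\mathbf G_t,\mathbf b_t)$ has coordinates $(c_0(t),\dots,c_{m-1}(t);u_t)$ for all $t\ge t_0$, and every truncation is unique.

In Lemma 3, write $y_j=1/d_j+1/\tilde d_j$. Then $y_{-1}=0$, $\mu y_k=c_{k+1}$ and $c_j^+-c_j=\mu(y_{j+1}-y_{j-1})$. Truncation therefore lowers the sum of all odd-indexed coordinates by $\mu y_0$, while appending raises it by one. Together with (6), this gives
$$u_t+\sum_{j\text{ even}}c_j(t)=t,\qquad\sum_{j\text{ odd}}c_j(t)\le t.\tag{10}$$

In step $t>t_0$, the relations (8) hold with $k=m$, $c_j=c_j(t-1)$, $c_j^+=c_j(t)$ and $d_m=\mu=\mu_t$. The relations (9) become
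$$u_{t-1}+1=\mu_t\Big(1+\frac1{d_{m-1}}\Big),\qquad u_t=\mu_t\Big(1-\frac1{\tilde d_{m-1}}\Big).\tag{11}$$
Here $u_t>0$, because $u_t$ is the weight of $\mu_t$. We have $\mu_ty_m=1$ and
$$c_j(t)-c_j(t-1)=\mu_t(y_{j+1}-y_{j-1}),\qquad u_t-u_{t-1}=1-\mu_ty_{m-1}.\tag{12}$$
Finally, let $D_t=\prod_jc_j(t)$. Lemma 1 and (6) give $D_t\mu_t=D_{t-1}(u_{t-1}+1)$, that is,
$$D_t/D_{t-1}=1+1/d_{m-1}.\tag{13}$$

## 4 Approximation error analysis

We first state the results. Define
$$\kappa_R=\frac{\pi^2}{(8R+2)\sum_{i>R}(i-\frac12)^{-2}} .$$

**Theorem 1** *Suppose that the stream is an orthonormal walk and $1\le R\le t_0\le t$.*

(a) *We have $E_t\le6E_t^*$.*

(b) *With an implied constant depending only on $R$,*
$$E_t=\frac{t^2}{8R+2}\Big(1+O\big(\sqrt{t_0/t}\,\big)\Big).$$

(c) *For fixed $R$, the ratio $E_t/E_t^*$ tends to $\kappa_R$ as $t/t_0\to\infty$, and*
$$\frac{4R}{4R+1}\cdot\frac{\pi^2}8<\kappa_R<\frac{\pi^2}8 .$$

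Let $\eta_1<\dots<\eta_R$ be the positive zeros of the Hermite polynomial $H_{2R}$, for the weight $e^{-x^2}$. Define $\mathbf M\in\mathbb R^{R\times R}$ by
$$M_{ii}=\frac12,\qquad M_{ij}=\frac{2\eta_i^2}{\eta_i^2-\eta_j^2}\quad(i\ne j).$$

**Theorem 2** *Suppose that the stream is an orthonormal walk, $R$ is fixed, and $t/t_0\to\infty$. Then*
$$\frac{(\boldsymbol\Sigma_t)_{ii}}t\longrightarrow\bar\sigma_i:=\frac1{\eta_i\sqrt{4R+1}} .$$
*Choose the signs of the singular vectors so that $\mathbf V_t^\top\mathbf b_t$ has positive entries. For every $\theta\in(0,1]$,*
$$\sqrt t\;\mathbf U_t(\lceil\theta t\rceil,:)^\top\longrightarrow\sqrt2\,\theta^{\mathbf M}\mathbf 1,$$
*where $\theta^{\mathbf M}=\exp(\mathbf M\log\theta)$ and $\mathbf 1=(1,\dots,1)^\top$. The eigenvalues of $\mathbf M$ are simple and have real part $1/2$. They are the zeros of*
$$Z(\rho)=\int_0^\infty H_{2R}(x)e^{-x^2/2}x^{\rho-1}\,dx,\qquad\operatorname{Re}\rho>0 .$$

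The next theorem removes exact orthogonality. A tilde marks quantities of a general stream. Quantities without a tilde belong to the orthonormal walk with the same $R$ and $t_0$.

**Theorem 3** *Fix $R$ and $\theta\in(0,1)$. Consider streams of length $L\to\infty$, whose slice size may depend on $L$, with $t_0=\lfloor\theta L\rfloor$. Suppose that $\tilde{\mathbf K}=\tilde{\mathbf A}_L\tilde{\mathbf A}_L^\top$ satisfies*
$$\|\tilde{\mathbf K}-\mathbf K_L\|_2=o(L^2),\qquad\operatorname{tr}\tilde{\mathbf K}-\operatorname{tr}\mathbf K_L=o(L^2).\tag{14}$$
*Then $\tilde E_L=E_L+o(L^2)$, $\tilde E_L^*=E_L^*+o(L^2)$ and $\tilde{\boldsymbol\Sigma}_L=\boldsymbol\Sigma_L+o(L)$. In particular,*
$$\frac{\tilde E_L}{\|\tilde{\mathbf A}_L\|^2}=\frac1{4R+1}+O(\sqrt\theta)+o(1).$$
*These conclusions hold in probability for a random walk from zero with independent $\mathcal N(\mathbf 0,\mathbf C)$ increments, if $\operatorname{tr}\mathbf C=1$ and $\|\mathbf C\|\to0$. They persist if any tensor of norm $o(L)$ is added to the data.*

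The quantity $\|\mathbf C\|^{-2}$ is the effective dimension of the increments. For $\mathbf C=\mathbf I/J$ the condition is just $J\to\infty$, at any rate.

For tensors we obtain the following consequence. Let $\mathrm{opt}_t$ be the least error of an approximation to $\mathcal A^t$ of multilinear rank at most $(R_1,\dots,R_N)$.

**Corollary 1** *On an orthonormal walk, iST-HOSVD satisfies*
$$\|\mathcal A^t-\bar{\mathcal A}^t\|^2\le\sum_{n<N}\tau_n(\mathcal A^t)+6\tau_N(\mathcal A^t)\le(N+5)\,\mathrm{opt}_t^2 .$$
*Once $t/t_0$ exceeds a constant depending on $R$, the factor $6$ can be replaced by $\pi^2/8$. No smaller number has this property for all $R$.*

*If $\operatorname{rank}\mathbf A^t_{(n)}\le R_n$ for $n<N$, then iT-HOSVD and iST-HOSVD both have relative error $(4R+1)^{-1/2}+O(\sqrt{t_0/t})$.*

Thus the loss on a walk settles at a constant. In comparison, the error bounds in [17, Theorems 2 and 3] contain the term
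$$\sum_{s=t_0+1}^t\|(\mathbf I-\mathbf V_{s-1}\mathbf V_{s-1}^\top)\mathbf b_s\|=\sum_{s=t_0+1}^t\sqrt{u_{s-1}+1}.$$
By Lemma 6 below, this term has order $t^{3/2}$ on a long walk, whereas $\|\mathcal A^t\|$ has order $t$.

The computed factor also differs from the batch factor in the limit. The batch columns tend to the functions $\sqrt2\sin((i-\frac12)\pi\theta)$. The incremental columns tend to combinations of the powers $\theta^\rho$ with $Z(\rho)=0$. For $R=1$ the algorithm returns $\sqrt{2\theta}$ in place of $\sqrt2\sin(\pi\theta/2)$. That the zeros of $Z$ have real part $1/2$ is a theorem of Bump and Ng [5]; see also [4]. What is new here is their role in SVD updating.

To prove the theorems we need three lemmas, all for an orthonormal walk. Define weights by
$$\beta_m=\nu,\qquad\beta_{j-1}\beta_j=\nu j\quad(0\le j\le m).$$
Then $\beta_{-1}=0$, $\beta_{m-1}=m$ and
$$\beta_{j+1}-\beta_{j-1}=\nu/\beta_j>0\qquad(0\le j<m).\tag{15}$$
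We rescale the coordinates as
$$X_j(t)=\beta_jc_j(t)\quad(0\le j<m),\qquad X_m(t)=2\nu u_t .$$
Let $\mathrm{am}$, $\mathrm{gm}$ and $\mathrm{hm}$ be the arithmetic, geometric and harmonic means of $X=(X_0,\dots,X_m)$, with weights $\omega_j=1/\nu$ for $j<m$ and $\omega_m=1/(2\nu)$. Also let
$$g_t=\big(X_0(t)\cdots X_{m-1}(t)\big)^{1/m}.$$
This is a constant multiple of $D_t^{1/m}$, so it increases with $t$ by (13).

**Lemma 4** *For $t\ge t_0$,*
$$\frac m\nu\,g_t+\frac{2m}{g_t}(E_t-E_{t_0})\le\Big(1+\frac m\nu\Big)t .$$

*Proof* Put $a_t=\mathrm{am}(X(t))=u_t+\nu^{-1}\sum_{j<m}\beta_jc_j(t)$. By (15), $\beta_j\le\nu$ for even $j$ and $\beta_j\le m$ for odd $j$. Hence (10) gives $a_{t_0}\le(1+m/\nu)t_0$. Summation by parts in (12), with (15), gives
$$a_s-a_{s-1}=1+\frac m\nu-\mu_s\sum_{j<m}\frac{y_j}{\beta_j}.$$
By (8), $d_j\le c_j(s-1)$ and $\tilde d_j\le c_j(s)$. For $s\le t$, the arithmetic–geometric mean inequality therefore yields
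$$\sum_{j<m}\frac{y_j}{\beta_j}\ge\frac m{g_{s-1}}+\frac m{g_s}\ge\frac{2m}{g_t}.$$
Sum over $t_0<s\le t$, and use (2) and $a_t\ge mg_t/\nu$. □

The next lemma shows that the state cannot degenerate.

**Lemma 5** *We have $c_j(t)\asymp t$ for $t\ge t_0$, and $u_t\asymp t$ for $t\ge2t_0$. In step $t>t_0$,*
$$\mu_t=u_{t-1}+O(1),\qquad y_j=\frac2{c_j(t-1)}+O(t^{-2})\quad(0\le j<m).\tag{16}$$

*Proof* By (3) and (6), $g_{t_0}\ge\gamma t_0$ for some $\gamma=\gamma(R)>0$. We claim that, for a sufficiently small $\varepsilon=\varepsilon(R)>0$ and all $t\ge t_0$,
$$g_{2t}\le\varepsilon t\quad\Longrightarrow\quad g_{2t}\ge2g_t.\tag{17}$$

Assume that $g_{2t}\le\varepsilon t$, so that $1\le t_0\le\varepsilon t/\gamma$. By (11), $u_s<\mu_s<u_{s-1}+1$, and hence $u_s^2-u_{s-1}^2\le2\mu_s$. For $t_0\le s\le2t$, Lemma 4 gives
$$u_s^2\le t_0^2+2(E_{2t}-E_{t_0})\le t_0^2+2tg_{2t}.$$
Therefore
$$\bar u:=1+\max_{t_0\le s\le2t}u_s\le\big(2\varepsilon/\gamma+\sqrt{2\varepsilon}\,\big)t .$$

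Put $\ell_s=\log(D_s/D_{s-1})$ and $q_s=1/c_{m-1}(s)$. In step $s$ we have $\tilde d_{m-1}=c_{m-1}(s)$. Thus (11) and (13) give
$$u_s=(u_{s-1}+1)e^{-\ell_s}(1-q_s),$$
and in particular $q_s<1$. In step $s+1$ we have $d_{m-1}\le c_{m-1}(s)$, so $\ell_{s+1}\ge\log(1+q_s)\ge q_s/2$. For $t<s<2t$ it follows that
$$u_{s-1}+1-u_s\le\bar u(\ell_s+q_s)\le\bar u(\ell_s+2\ell_{s+1}).$$
Summing gives $t-\bar u\le3m\bar u\log(g_{2t}/g_t)$. For small $\varepsilon$ we have $t/\bar u\ge1+3m\log2$, which proves (17).

By (17), $g_{2t}/(2t)\ge\min\{\varepsilon/2,\,g_t/t\}$. Induction over $t=2^kt_0$ and the monotonicity of $g_t$ show that $g_t/t$ is bounded below. Each $c_j(t)$ is at most $t$ by (10). Hence $c_j(t)\asymp t$.

Now $\mu_t\le t$. For $t$ beyond a threshold depending only on $R$, induction on $j$ in (8) gives first $d_j=c_j(t-1)+O(1)$ and then $\tilde d_j=c_j(t-1)+O(1)$, for $j<m$. With (11), this proves (16) and
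$$u_t\ge(1-C/t)(u_{t-1}+1)$$
for some $C=C(R)$. Iterating over the steps in $(t/2,t]$ gives $u_t\asymp t$ when $t\ge2t_0$ and $t$ exceeds a constant depending on $R$. Only finitely many pairs $(t_0,t)$ remain. They are covered by adjusting the constants, since $u_t>0$ for $t>t_0$. □

The main step is that the gap between the arithmetic and geometric means stays bounded while both grow linearly. This gap is a homogeneous relative of Volterra's classical Lyapunov function for predator–prey systems.

**Lemma 6** *For $t\ge t_0$ and $0\le j\le m$, we have $X_j(t)=t+O(\sqrt{t_0t}\,)$.*

*Proof* For $t\le2t_0$ this follows from (10), so let $t\ge2t_0$. By Lemma 5, $X(t)/t$ stays in a compact subset of the open positive orthant that depends only on $R$. By (16), in step $t+1$,
$$\mu_{t+1}y_j=\frac{\beta_jX_m(t)}{\nu X_j(t)}+O(1/t)\qquad(0\le j\le m),$$
where the case $j=m$ is the identity $\mu_{t+1}y_m=1$. Hence (12) becomes
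$$X(t+1)-X(t)=f(X(t))+O(1/t),$$
with
$$f_j(X)=X_m\Big(\frac{j+1}{X_{j+1}}-\frac j{X_{j-1}}\Big)\quad(j<m),\qquad f_m(X)=2\nu-\frac{2mX_m}{X_{m-1}} .$$
The term $j/X_{j-1}$ is absent for $j=0$. Two telescoping sums give
$$\sum_j\omega_jf_j=\frac1\nu\Big(m+\nu-X_m\sum_{j<m}\frac1{X_j}\Big)=2-\frac{X_m}{\mathrm{hm}},$$
$$\sum_j\omega_j\frac{f_j}{X_j}=\frac1\nu\Big(\frac m{X_{m-1}}+\frac\nu{X_m}-\frac m{X_{m-1}}\Big)=\frac1{X_m}.$$
For $\Phi=\mathrm{am}-\mathrm{gm}$ we conclude that
$$\nabla\Phi\cdot f=2-\frac{X_m}{\mathrm{hm}}-\frac{\mathrm{gm}}{X_m}\le2-2\sqrt{\frac{\mathrm{gm}}{\mathrm{hm}}}\le0.\tag{18}$$

Put $\xi_j=\log(X_j/\mathrm{gm})$. These numbers are bounded, and $\sum_j\omega_j\xi_j=0$. Therefore
$$\frac{\mathrm{am}}{\mathrm{gm}}-1=\sum_j\omega_j(e^{\xi_j}-1-\xi_j)\asymp\|\xi\|^2,\qquad\frac{\mathrm{gm}}{\mathrm{hm}}-1=\sum_j\omega_j(e^{-\xi_j}-1+\xi_j)\asymp\|\xi\|^2 .$$
Write $\Phi_t=\Phi(X(t))$. Then $\Phi_t\asymp t\|\xi\|^2$, and (18) gives $\nabla\Phi\cdot f\le-\delta\Phi_t/t$ for some $\delta=\delta(R)\in(0,1]$.

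The function $\Phi$ is homogeneous of degree one. On the segment from $X(t)$ to $X(t+1)$, which has length $O(1)$, its gradient is $O(1)$ and its Hessian is $O(1/t)$. Taylor's formula gives
$$\Phi_{t+1}\le(1-\delta/t)\Phi_t+C/t .$$
Thus $\Phi_t\le\max\{\Phi_{2t_0},C/\delta\}=O(t_0)$. It follows that $\|\xi\|=O(\sqrt{t_0/t})$, so any two entries of $X(t)$ differ by $O(\sqrt{t_0t})$.

Finally, (10) says that
$$t=\frac{X_m}{2\nu}+\sum_{j<m,\ j\text{ even}}\frac{X_j}{\beta_j}.$$
By (15), the coefficients sum to $1/(2\nu)+m/\nu=1$. Hence $t$ is a convex combination of the entries of $X(t)$. □

We can now prove the results stated above.

*Proof of Theorem 1* (a) The case $t=R$ is trivial. Suppose that $R<t\le2R$. By (3), $\sigma_{R+1}(\mathbf A_t)^2\le1/2$ and every $\sigma_i(\mathbf A_t)^2\ge1/4$. Each positive semidefinite matrix truncated up to step $t$ is dominated by $\mathbf A_t^\top\mathbf A_t$. So each of the $t-R$ discarded eigenvalues is at most $1/2$, and $E_t\le2E_t^*$.

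Now suppose that $t>2R$. Applying the arithmetic–geometric mean inequality to the left side of Lemma 4 gives
$$E_t-E_{t_0}\le\frac{(\nu+m)^2}{8m^2\nu}\,t^2=\frac{(8R+1)^2}{64R^2(4R+1)}\,t^2\le\frac{81}{320}\cdot\frac{t^2}R .$$
Here $\phi_{R+1}\le\pi/4$, so $\cot\phi_{R+1}\ge\pi/(4\phi_{R+1})$. Comparing the sum of the squares in (3) with an integral gives
$$E_t^*\ge\frac{2t+1}{4\pi}\cot\phi_{R+1}\ge\frac{(2t+1)^2}{8\pi(2R+1)}\ge\frac{t^2}{6\pi R}.$$
Since $E_{t_0}=E_{t_0}^*\le E_t^*$, we obtain $E_t/E_t^*\le1+6\pi\cdot81/320<6$.

(b) By (16) and Lemma 6, $\mu_s=s/(4R+1)+O(\sqrt{t_0s})$. Insert this in (2) and use $E_{t_0}\le t_0^2$.

(c) The limit follows from (b) and (4). For $i\ge2$,
$$i(i-1)<\big(i-\tfrac12\big)^2<\big(i-\tfrac34\big)\big(i+\tfrac14\big).$$
Summing reciprocals gives $(R+\frac14)^{-1}<\sum_{i>R}(i-\frac12)^{-2}<R^{-1}$, which yields the bounds on $\kappa_R$. □

*Proof of Theorem 2* We first treat the singular values. Let $P_j$ be generated by the $c_j(t)$. By Lemma 6, $c_j(t)/t\to1/\beta_j$. Hence $\beta_0\cdots\beta_{j-1}P_j(z/t)$ tends to the monic polynomial $p_j$ defined by
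$$p_{j+1}=zp_j+\beta_{j-1}\beta_jp_{j-1}=zp_j+\nu j\,p_{j-1}.$$
This is the Hermite recurrence: $p_j$ is a constant multiple of $H_j(\mathrm iz/\sqrt{2\nu})$. Since $2\nu=4R+1$, the polynomial $p_m$ is a multiple of $\prod_i(1+\bar\sigma_i^2z^2)$. By (6), the eigenvalues $\lambda_i(t)$ of $\mathbf G_t$ satisfy $\lambda_i(t)/t^2\to\bar\sigma_i^2$.

Moreover, $p_m'=mp_{m-1}$ and $\beta_{m-1}=m$, so
$$\frac{P_{m-1}(z/t)}{P_m(z/t)}\longrightarrow\frac{p_m'(z)}{p_m(z)}=\sum_i\frac{2\bar\sigma_i^2z}{1+\bar\sigma_i^2z^2}.$$
The poles are simple, so comparison with (5) gives $w_i/t\to2\bar\sigma_i^2$. The vector $\mathbf x(t)=\mathbf V_t^\top\mathbf b_t$ therefore satisfies $x_i(t)/\sqrt t\to\sqrt2\,\bar\sigma_i$.

Next we treat the factor matrix. Let $\mathbf W_t=\mathbf V_t^\top\mathbf V_{t-1}$. Multiplying (1) by $\mathbf V_t$ shows that, for $t_0<s\le t$,
$$\boldsymbol\Sigma_t\mathbf U_t(s,:)^\top=\mathbf W_t\cdots\mathbf W_{s+1}\mathbf x(s).\tag{19}$$
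Multiply $\mathbf G_{t-1}+\mathbf b_t\mathbf b_t^\top$ by $\mathbf V_t^\top$ on the left and by $\mathbf V_{t-1}$ on the right. Since $\mathbf V_{t-1}^\top\mathbf b_t=\mathbf x(t-1)$, we get
$$\big(\lambda_i(t)-\lambda_j(t-1)\big)(\mathbf W_t)_{ij}=x_i(t)\,x_j(t-1).$$
For $i\ne j$ this gives
$$t(\mathbf W_t)_{ij}\longrightarrow\Omega_{ij}:=\frac{2\bar\sigma_i\bar\sigma_j}{\bar\sigma_i^2-\bar\sigma_j^2}.$$
For $i=j$ it gives $(\mathbf W_t)_{ii}>0$, because $\lambda_i(t)\ge\lambda_i(t-1)$. By the eigenvalue equation, the component of the $i$th column of $\mathbf V_t$ orthogonal to the range of $\mathbf V_{t-1}$ has norm at most $\|\mathbf b_t\|^2/\lambda_i(t)=O(1/t)$. That column is a unit vector, so $(\mathbf W_t)_{ii}=1+O(t^{-2})$.

With $\Omega_{ii}=0$ we have shown that $\mathbf W_t=\mathbf I+(\boldsymbol\Omega+o(1))/t$. For $s=\lceil\theta t\rceil$, the matrix product in (19) thus tends to $\theta^{-\boldsymbol\Omega}$. Let $\bar{\boldsymbol\Sigma}=\operatorname{diag}(\bar\sigma_i)$. Then
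$$\sqrt t\,\mathbf U_t(s,:)^\top\longrightarrow\sqrt{2\theta}\;\bar{\boldsymbol\Sigma}^{-1}\theta^{-\boldsymbol\Omega}\bar{\boldsymbol\Sigma}\mathbf 1=\sqrt2\,\theta^{\mathbf M}\mathbf 1,$$
because $\mathbf M=\frac12\mathbf I-\bar{\boldsymbol\Sigma}^{-1}\boldsymbol\Omega\bar{\boldsymbol\Sigma}$. The matrix $\boldsymbol\Omega$ is real and skew-symmetric. Hence $\mathbf M$ is diagonalizable, and its eigenvalues have real part $1/2$.

To identify them, we represent a differential operator by interpolation at the zeros, in the manner of Calogero [7]. Put
$$H=H_{2R},\qquad h_j(x)=\frac{H(x)}{x^2-\eta_j^2},\qquad\mathscr Lp=xp'+(1-x^2)p.$$
The Hermite equation gives $H''(\eta_i)=2\eta_iH'(\eta_i)$. Direct evaluation then yields $(\mathscr Lh_j)(\eta_i)=M_{ij}h_i(\eta_i)$ for all $i,j$. Comparing these values and the leading coefficients of even polynomials of degree $2R$, we find
$$\mathscr Lh_j=\sum_iM_{ij}h_i-H.$$

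Let $\mathbf M\mathbf a=\zeta\mathbf a$ with $\mathbf a\ne\mathbf 0$, and put $p=\sum_ja_jh_j$. Then $\mathscr Lp=\zeta p-(\mathbf 1^\top\mathbf a)H$. Since $\mathscr L$ raises degrees, $\mathbf 1^\top\mathbf a\ne0$. Every eigenspace is therefore one-dimensional, so the eigenvalues are simple.

We have $(\mathscr Lp)e^{-x^2/2}=(xpe^{-x^2/2})'$. Integration by parts gives
$$(1-\rho-\zeta)\int_0^\infty p(x)e^{-x^2/2}x^{\rho-1}dx=-(\mathbf 1^\top\mathbf a)Z(\rho).$$
Taking $\rho=1-\zeta=\bar\zeta$ shows that $Z(\bar\zeta)=0$, and hence $Z(\zeta)=0$. Finally, $Z(\rho)$ is $2^{\rho/2}\Gamma(\rho/2)$ times a polynomial of degree $R$, so it has no other zeros. □

*Proof of Theorem 3* In the comparison of the two streams, constants may also depend on $\theta$. After isometries of the slices, we may take $\mathbf A_L=\mathbf K_L^{1/2}$ and $\tilde{\mathbf A}_L=\tilde{\mathbf K}^{1/2}$. Let $\boldsymbol\Delta=\tilde{\mathbf A}_L-\mathbf A_L$.

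Positive semidefinite matrices satisfy $\|\mathbf Y^{1/2}-\tilde{\mathbf Y}^{1/2}\|_2\le\|\mathbf Y-\tilde{\mathbf Y}\|_2^{1/2}$ [2, Theorem X.1.1]. Thus (14) gives $\|\boldsymbol\Delta\|_2=o(L)$ and $\|\boldsymbol\Delta\|=O(L)$. By (3), $\sigma_i(\mathbf A_L)=O(L/i)$. Splitting the SVD of $\mathbf A_L$ after $k$ terms gives, for each fixed $k$,
$$|\langle\boldsymbol\Delta,\mathbf A_L\rangle|\le k\cdot o(L^2)+O(L^2/\sqrt k).$$
Hence $\|\boldsymbol\Delta\|^2=\operatorname{tr}\tilde{\mathbf K}-\operatorname{tr}\mathbf K_L-2\langle\boldsymbol\Delta,\mathbf A_L\rangle=o(L^2)$. By the Cauchy–Schwarz inequality,
$$\sum_{s\le L}\|\tilde{\mathbf b}_s\tilde{\mathbf b}_s^\top-\mathbf b_s\mathbf b_s^\top\|\le\big(\|\mathbf A_L\|+\|\tilde{\mathbf A}_L\|\big)\|\boldsymbol\Delta\|=o(L^2).\tag{20}$$

Suppose that two positive semidefinite matrices $\mathbf Y,\tilde{\mathbf Y}$ have $R$th eigenvalues at least $\alpha$ and $(R+1)$st eigenvalues at most $\alpha'<\alpha$. Then
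$$\|[\mathbf Y]_R-[\tilde{\mathbf Y}]_R\|\le\frac\alpha{\alpha-\alpha'}\|\mathbf Y-\tilde{\mathbf Y}\|.\tag{21}$$
Indeed, on both matrices truncation acts as the continuous function $\chi$ that vanishes on $[0,\alpha']$, is linear on $[\alpha',\alpha]$, and is the identity beyond $\alpha$. Its Lipschitz constant is $\alpha/(\alpha-\alpha')$. In terms of the two eigendecompositions,
$$\|\chi(\mathbf Y)-\chi(\tilde{\mathbf Y})\|^2=\sum_{i,j}\big(\chi(\lambda_i)-\chi(\tilde\lambda_j)\big)^2(\mathbf v_i^\top\tilde{\mathbf v}_j)^2,$$
and (21) follows.

By (3), the $R$th eigenvalue of $\mathbf A_{t_0}^\top\mathbf A_{t_0}$ and the gap below it both have order $L^2$. So (20) and (21) give $\|\tilde{\mathbf G}_{t_0}-\mathbf G_{t_0}\|=o(L^2)$. The $R$th eigenvalues never decrease afterwards. In step $s$ we can therefore apply (21) with a fixed $\alpha\asymp L^2$ and
$$\alpha_s'=\max\{\|\mathbf b_s\|^2,\|\tilde{\mathbf b}_s\|^2\}.$$
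By (14), $\max_s\alpha_s'=o(L^2)$ and $\sum_s\alpha_s'=O(L^2)$. The product of the factors $\alpha/(\alpha-\alpha'_s)$ is thus bounded. With (20) we obtain $\|\tilde{\mathbf G}_L-\mathbf G_L\|=o(L^2)$.

Weyl's inequality and (2) now give the claims for $\tilde{\boldsymbol\Sigma}_L$ and $\tilde E_L$. The claim for $\tilde E^*_L$ follows from $\|\boldsymbol\Delta\|=o(L)$. The formula for the relative error follows from Theorem 1(b).

For the Gaussian walk, $\tilde K_{ij}$ has mean $\min\{i,j\}$ and variance
$$\big(ij+\min\{i,j\}^2\big)\|\mathbf C\|^2\le2L^2\|\mathbf C\|^2.$$
Hence $\mathbb E\|\tilde{\mathbf K}-\mathbf K_L\|^2$ and the variance of $\operatorname{tr}\tilde{\mathbf K}$ are both at most $2L^4\|\mathbf C\|^2$. So (14) holds in probability. Passing to almost surely convergent subsequences gives the conclusions in probability. A perturbation of norm $o(L)$ changes $\tilde{\mathbf K}$ and its trace by $o(L^2)$, and so preserves (14). □

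*Proof of Corollary 1* Combine Property 1 with Theorem 1, and note that $\tau_n(\mathcal A^t)\le\mathrm{opt}_t^2$ for every $n$. For sharpness, take $R_n=I_n$ for $n<N$ and use $\kappa_R\to\pi^2/8$. □

## 5 Numerical values

Table 1 evaluates the limit in Theorem 1(c). Its last row is the batch error divided by the incremental error, which is the convention of [17].

**Table 1** Limiting loss in the growing mode on an orthonormal walk

| $R$ | 1 | 2 | 5 | 10 | 30 | $\to\infty$ |
|---|---|---|---|---|---|---|
| $\kappa_R$ | 1.056 | 1.118 | 1.179 | 1.205 | 1.224 | 1.234 |
| $\kappa_R^{-1/2}$ | 0.973 | 0.946 | 0.921 | 0.911 | 0.904 | 0.900 |

The ratio stays above 0.9 and depends weakly on the rank, as it does for the rapidly changing videos in [17]. The comparison is only qualitative. The ratios measured there include the errors of the other modes and use averages over $t/t_0$ up to about 10. We do not claim that those videos are random walks.

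## 6 Conclusions and future work

On an orthonormal walk, the update shared by iT-HOSVD and iST-HOSVD loses at most a factor of six in squared error. For fixed rank it converges to an explicit state determined by $H_{2R}$, in which the fraction $1/(4R+1)$ of the energy is discarded. The supremum of the limiting loss over all ranks is $\pi^2/8$.

The remainder in Theorem 1(b) has not been shown to be uniform in $R$, and Theorem 3 requires an initial batch proportional to the stream length. We have also given no upper bound for iT-HOSVD when its other modes are truncated with loss. Besides these questions, it would be useful to treat walks around a dominant static background and walks whose increments have long-range correlations.

## References

1. Antognini, J.M., Sohl-Dickstein, J.: PCA of high dimensional random walks with comparison to neural network training. arXiv:1806.08805 (2018)
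2. Bhatia, R.: Matrix Analysis. Springer, New York (1997)
3. Brand, M.: Fast low-rank modifications of the thin singular value decomposition. Linear Algebra Appl. **415**(1), 20–30 (2006)
4. Bump, D., Choi, K.-K., Kurlberg, P., Vaaler, J.: A local Riemann hypothesis, I. Math. Z. **233**, 1–19 (2000)
5. Bump, D., Ng, E.K.-S.: On Riemann's zeta function. Math. Z. **192**, 195–204 (1986)
6. Bunch, J.R., Nielsen, C.P.: Updating the singular value decomposition. Numer. Math. **31**(2), 111–129 (1978)
7. Calogero, F.: Classical Many-Body Problems Amenable to Exact Treatments. Springer, Berlin (2001)
8. Chahlaoui, Y., Gallivan, K., Van Dooren, P.: Recursive calculation of dominant singular subspaces. SIAM J. Matrix Anal. Appl. **25**(2), 445–463 (2003)
9. De Lathauwer, L., De Moor, B., Vandewalle, J.: A multilinear singular value decomposition. SIAM J. Matrix Anal. Appl. **21**(4), 1253–1278 (2000)
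10. Eftekhari, A., Hauser, R.A., Grammenos, A.: MOSES: a streaming algorithm for linear dimensionality reduction. arXiv:1806.01304 (2018)
11. Ghashami, M., Liberty, E., Phillips, J.M., Woodruff, D.P.: Frequent Directions: simple and deterministic matrix sketching. SIAM J. Comput. **45**(5), 1762–1792 (2016)
12. Iwasaki, M., Nakamura, Y.: Positivity of dLV and mdLVs algorithms for computing singular values. Electron. Trans. Numer. Anal. **38**, 184–201 (2011)
13. Moore, J., Ahmed, H.: High dimensional random walks can appear low dimensional: application to influenza H3N2 evolution. arXiv:1707.09361 (2017)
14. Staykov, S.: Incremental SVD for large-scale dynamic matrices: accuracy, subspace stability, refresh strategies, and financial factor-based risk models. arXiv:2605.24514 (2026)
15. Stieltjes, T.J.: Recherches sur les fractions continues. Ann. Fac. Sci. Toulouse **8**, J1–J122 (1894)
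16. Vannieuwenhoven, N., Vandebril, R., Meerbergen, K.: A new truncation strategy for the higher-order singular value decomposition. SIAM J. Sci. Comput. **34**(2), A1027–A1052 (2012)
17. Zeng, C., Ng, M.K., Jiang, T.-X.: Incremental algorithms for truncated higher-order singular value decompositions. BIT Numer. Math. **64**, 4 (2024)
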